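# Short Proofs of Coverage Bounds for Nested Model Confidence Sets

Claude

*Autonomous unpublished manuscript*

*Abstract:* We give a short proof of the theorem of Li and Jiang (2024) on the coverage of the nested model confidence set. Their positivity assumption, as printed, forces the full model to be selected, and the theorem is then immediate. We therefore also work without it. Under their two remaining assumptions, independent bootstrap draws and a Lipschitz condition, we obtain a sharper bound for every number of draws. This bound concerns the coverage averaged over the data sets on which the optimal model is selected. We also show that the bootstrap indices converge exactly when there is no tie. An example shows that neither qualification can simply be omitted.

*Key words and phrases:* Average coverage, bootstrap, LogP, nested model confidence set, shrinkage model selection.

## 1. Introduction

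Confidence sets for a model have been proposed by Hansen, Lunde and Nason (2011), Ferrari and Yang (2015), Li et al. (2019), and Liu, Li and Jiang (2021), among others. For shrinkage methods, Li and Jiang (2024) introduced the nested model confidence set (NMCS). It extends the selected model $\hat M$ by $j$ steps forward and $w-j$ steps backward along the solution path, with the two indices chosen from $B$ bootstrap samples.

Their main result, Theorem 1, makes two assertions under assumptions A1–A3, which are recalled below. The first is that the bootstrap indices converge, as $B\to\infty$, to data-dependent integers $w$ and $j$. The second is that, if $\mathrm P(\hat M=M_{\rm opt})>0$,

$$
\mathrm P\{M_{\rm opt}\in(\hat M_{j-w},\hat M_j)\}\ \ge\ \frac{1-\alpha-\delta_1-c\delta_2-o(1)}{\mathrm P(\hat M=M_{\rm opt})}. \tag{1.1}
$$

Here $M_{\rm opt}$ is the most parsimonious true model, $\psi_{\rm opt}$ is its parameter, $c$ is a Lipschitz constant, and

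$$
\delta_1=\mathrm P(\hat M\ne M_{\rm opt}),\qquad \delta_2=\mathrm E\{|\hat\psi_{\rm opt}-\psi_{\rm opt}|1_{(\hat M=M_{\rm opt})}\}.
$$

Our simplification is to prove the coverage bound without first proving that the indices converge. The algorithm stops at a pair whose estimated coverage is at least $1-\alpha$. The true coverage at that pair can fall short of $1-\alpha$ by no more than the largest estimation error. This gives a bound sharper than (1.1) in two displayed lines, with an explicit remainder and without A3.

The original statement needs care in two places.

First, A3 as printed admits only a selector that always returns the full model. We prove the printed theorem in full (Corollary 1), but the interest lies in what holds without A3.

Second, $w$ and $j$ are random, so the left side of (1.1) has several readings. Under A1 and A2, we prove (1.1) for the coverage averaged over the event $\{\hat M=M_{\rm opt}\}$. We prove it for three other readings under a further condition, which holds whenever $\delta_1\le\alpha$. If A3 is merely weakened to its natural nondegenerate form, those three readings can be false, and so can the convergence assertion.

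The closest earlier simplification is due to Leeb, Pötscher and Kivaranovic (2019), and concerns the model confidence bounds of Li et al. (2019). They separated the exact bootstrap from its Monte Carlo version, using the variance bound $1/(4B)$. They also observed that selection consistency alone yields asymptotic coverage, and that a small nonzero coefficient causes undercoverage. We use all three ideas. Controlling a data-driven choice by a uniform error bound is standard in empirical risk minimization. The effect of ties is familiar from sample quantiles; see, for example, Hosseini (2010).

The Lipschitz assumption is Li and Jiang's, as is its use on the event $\{\hat M=M_{\rm opt}\}$, which is evident from (1.1). We have not seen their online supplement or the proofs in Liu, Li and Jiang (2021). Our comparison therefore rests on the assumptions and steps needed, and not on a line-by-line reading of those proofs.

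Section 2 sets out the procedures, Section 3 states the results, and Section 4 gives the example. All proofs are in the Supplementary Material, which follows Section 5.

## 2. Methods

### 2.1. The nested MCS

A selection procedure maps the data $y$ to three objects: an ordering $e_1,\dots,e_p$ of the covariates, a model $\hat M=\{e_1,\dots,e_k\}$, and an estimate $\hat\psi$ under $\hat M$. We write $\hat\psi_{\rm opt}$ for $\hat\psi$ when $\hat M=M_{\rm opt}$.

For an integer $l$, let $\hat M_l=\{e_1,\dots,e_{k+l}\}$. As in Li and Jiang (2024), this is the null model if $k+l\le0$ and the full model if $k+l\ge p$. Define

$$
\mathcal I=\{(v,i):0\le i\le v\le 2p\},\qquad N_t(y)=\{M:\hat M_{i-v}\subseteq M\subseteq\hat M_i\},\quad t=(v,i)\in\mathcal I .
$$

We call $v$ the width of $t$. Every $N_t(y)$ contains $\hat M$, and $N_{(2p,p)}(y)$ contains every model.

Let $\mathrm P(\cdot\mid M,\psi)$ denote probability under model $M$ with parameter $\psi$. The data follow $(M_{\rm opt},\psi_{\rm opt})$. The same selection procedure is applied to bootstrap samples $y^*_{[1]},\dots,y^*_{[B]}$, and its outputs are starred. The symbols $\mathrm P^*$ and $\mathrm E^*$ are conditional on $y$, whereas $\mathrm P$ and $\mathrm E$ refer to the data and the bootstrap jointly.

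For nonrandom $t$, the true, Monte Carlo, and exact bootstrap coverages are

$$
C(t)=\mathrm P\{M_{\rm opt}\in N_t(y)\},\quad C_B(t)=\frac1B\sum_{b=1}^B1_{\{\hat M\in N_t(y^*_{[b]})\}},\quad C_\infty(t)=\mathrm P^*\{\hat M\in N_t(y^*_{[1]})\}.
$$

Fix $0<\alpha<1$. For $1\le B\le\infty$, take the smallest width $v$ with $\max_iC_B(v,i)\ge1-\alpha$. Let $t_B$ be a maximizing pair of that width, chosen by any fixed rule. Such a pair exists because $C_B(2p,p)=1$, and

$$
C_B(t_B)\ge1-\alpha. \tag{2.1}
$$

For finite $B$, $t_B$ is the pair $(w^*,j^*)$ of Li and Jiang's Algorithm 1, and $N_{t_B}(y)$ is the NMCS.

Write $t_\infty=(w,j)$, which is a function of $(\hat M,\hat\psi)$. We say that there is *no tie* if

$$
C_\infty(w,j)>1-\alpha\quad\text{and}\quad C_\infty(w,j)>C_\infty(w,i)\ \text{ for all } i\ne j. \tag{2.2}
$$

### 2.2. The LogP measure

The second measure studied by Li and Jiang (2024), due to Liu, Li and Jiang (2021), is $\mathrm{LogP}=\log\delta_1$. Its estimator is

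$$
\widehat{\mathrm{LogP}}=\log\Big\{\frac1B\sum_{b=1}^B1_{(\hat M^*_{[b]}\ne\hat M)}\Big\}.
$$

## 3. Theoretical Properties

### 3.1. Coverage probability of the NMCS

In our notation, the assumptions of Li and Jiang (2024) read as follows.

**A1.** Given $y$, the bootstrap samples are independent draws from $\mathrm P(\cdot\mid\hat M,\hat\psi)$.

**A2.** For some constant $c$, all $t\in\mathcal I$, and all $\psi$,
$$
|\mathrm P\{M_{\rm opt}\in N_t(y^*)\mid M_{\rm opt},\psi\}-C(t)|\le c|\psi-\psi_{\rm opt}|.
$$

**A3.** Whatever the data, $\mathrm P^*(\hat M^*_l=\hat M)>0$ for all $l\ge0$.

Let $S=\{\hat M=M_{\rm opt}\}$ and $\pi=\mathrm P(S)=1-\delta_1$. Without its $o(1)$ term, the right side of (1.1) equals

$$
L=1-(\alpha+c\delta_2)/\pi .
$$

The left side of (1.1) may be read as any of

$$
\mathrm E\{C(t_\infty)\mid S\},\qquad \mathrm E\{C(t_\infty)\},\qquad C(t_\infty),\qquad \mathrm P\{M_{\rm opt}\in N_{t_\infty}(y)\}. \tag{3.1}
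$$

The first three hold $(w,j)$ fixed while the coverage is computed. The fourth uses the same data for the indices and for the set. All four agree when $(w,j)$ is nonrandom.

**Theorem 1.** *Assume A1, A2, and $\pi>0$. Let $r_B=(p+1)/\sqrt{2B}$ and $r_\infty=0$.*

*(a) For every $1\le B\le\infty$,*
$$
\mathrm E\{C(t_B)\mid S\}\ \ge\ 1-\alpha-\frac{c\delta_2}{\pi}-r_B\ \ge\ \frac{1-\alpha-\delta_1-c\delta_2-r_B}{\pi}. \tag{3.2}
$$

*(b) If there is no tie, then, $\mathrm P^*$-almost surely, $(w^*,j^*)=(w,j)$ for all large $B$.*

*(c) All four quantities in (3.1) are at least $\pi$. Hence they are all at least $L$ if $\pi\delta_1\le\alpha+c\delta_2$.*

Part (a) holds whether or not there are ties. Its first bound exceeds the bound of the form (1.1) by $(\alpha+r_B)\delta_1/\pi$. The condition in (c) holds if $\delta_1\le\alpha$, and so it holds for all large sample sizes when $\hat M$ is consistent.

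**Corollary 1 (Theorem 1 of Li and Jiang (2024)).** *Assume A1–A3 and $\pi>0$. Then $(w^*,j^*)\to(w,j)$ in $\mathrm P^*$-probability as $B\to\infty$. Moreover, (1.1) holds under each reading in (3.1), with the $o(1)$ term equal to zero.*

The corollary holds for a degenerate reason: $\hat M^*_p$ is always the full model, so A3 forces $\hat M$ to be full. In general, $\hat M^*_l$ has at least $\min(l,p)$ covariates, and the natural nondegenerate form of A3 is the following.

**A3′.** Whatever the data, $\mathrm P^*(\hat M^*_l=\hat M)>0$ for $0\le l\le|\hat M|$.

Theorem 1 needs neither form. The next result shows that the condition in part (b) is the weakest possible.

**Proposition 1.** *Assume A1 and fix the data. If $(w^*,j^*)$ converges in $\mathrm P^*$-probability to a constant pair, then that pair is $(w,j)$ and there is no tie.*

### 3.2. Consistency in LogP estimation

The other theorem stated in Li and Jiang (2024) is taken from Liu, Li and Jiang (2021). It also has a short proof, which does not need their moment condition B4. Let $n$ be the sample size, and let $Q(\psi)=\mathrm P(\hat M^*\ne M_{\rm opt}\mid M_{\rm opt},\psi)$, so that $Q(\psi_{\rm opt})=\delta_1$. Their remaining assumptions are as follows.

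**B1.** $\delta_1\to0$ as $n\to\infty$.

**B2.** $Q(\psi)>0$ for all $\psi$.

**B3.** $\log Q(\hat\psi_{\rm opt})/\log\delta_1\to1$ in probability as $n\to\infty$.

**Theorem 2.** *Assume B1–B3, with bootstrap samples drawn as in A1. For all $\epsilon,\rho>0$, there are $n_0$ and a sequence $B_n$ such that*
$$
\mathrm P\big(|\widehat{\mathrm{LogP}}/\mathrm{LogP}-1|>\epsilon\big)<\rho\qquad\text{whenever } n\ge n_0 \text{ and } B\ge B_n .
$$

## 4. An Example

We show that A1, A2, and A3′ imply neither the last three readings of (1.1) nor the convergence of the indices.

Let $p=1$ and $y=x\beta+\varepsilon$, where $\|x\|_2=1$, $\varepsilon\sim N(0,I_n)$ with known variance, and $\beta=2$. Then $M_{\rm opt}=\{1\}$ and $z=x^{\rm T}y\sim N(2,1)$. The lasso criterion $\|y-x\beta\|_2^2+6|\beta|$ selects $\{1\}$ if $|z|>3$, and selects $\emptyset$ otherwise. When $\{1\}$ is selected, we use the least squares estimate $\hat\psi=z$. Nothing below depends on $n$.

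Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Under a coefficient $\psi$, the set $N_{(v,i)}$ contains $\{1\}$ with probability one if $i\ge1$. If $i=0$, the probability is

$$
g(\psi)=\Phi(\psi-3)+\Phi(-\psi-3).
$$

Since $|g'|\le\phi(0)<0.4$, A2 holds with $c=0.4$. Since $0<g<1$, A3′ holds. Moreover,

$$
\pi=\Phi(-1)+\Phi(-5)\in(0.158,\,0.159),\qquad \delta_2=\phi(1)+\phi(5)<0.242 .
$$

### 4.1. Coverage

Take $\alpha=0.01$, so that $L>1-0.1068/0.158>0.32$. The event $\{\hat M=\emptyset\}$ has probability $1-\pi>0.84$. On this event, $C_\infty(0,0)=1-2\Phi(-3)>0.99$. Hence $t_\infty=(0,0)$, $N_{t_\infty}(y)=\{\emptyset\}$, and $C(t_\infty)=\pi<0.16$ there. It follows that

$$
\mathrm E\{C(t_\infty)\}\le\pi+(1-\pi)\pi<0.30,\qquad \mathrm P\{M_{\rm opt}\in N_{t_\infty}(y)\}=\pi<0.16 .
$$

Thus (1.1) fails by a fixed margin under each of the last three readings in (3.1). Of the four readings, only the one in Theorem 1(a) is valid in general.

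### 4.2. Convergence

Now take $\alpha=2\Phi(-3)$. On $\{\hat M=\emptyset\}$, $C_B(0,0)$ is a binomial proportion with mean exactly $1-\alpha$. The central limit theorem gives $\mathrm P^*(w^*=0)\to1/2$, so $w^*$ does not converge in probability to an integer.

## 5. Conclusion

Under A1 and A2, the coverage bound for the NMCS follows from the stopping rule (2.1) and a uniform bound on the error in the estimated coverages. It needs neither A3 nor the convergence of the indices. In this generality, the bound controls an average of fixed-index coverages, given correct selection. The coverage of the reported set is at least the probability of correct selection, and Section 4 shows that it need not be any larger.

## Supplementary Material

### S1. Proof of Theorem 1

(a) Write $\|f\|=\max_{t\in\mathcal I}|f(t)|$. On $S$, the bootstrap samples are drawn under $(M_{\rm opt},\hat\psi_{\rm opt})$, so A2 gives $\|C_\infty-C\|\le c|\hat\psi_{\rm opt}-\psi_{\rm opt}|$. By (2.1), on $S$,

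$$
C(t_B)\ \ge\ 1-\alpha-c|\hat\psi_{\rm opt}-\psi_{\rm opt}|-\|C_B-C_\infty\|. \tag{S.1}
$$

The last term vanishes if $B=\infty$. Otherwise, given $y$, each $C_B(t)$ is a binomial proportion with mean $C_\infty(t)$. Since $|\mathcal I|=(p+1)(2p+1)$,

$$
\mathrm E^*\|C_B-C_\infty\|\le\Big\{\sum_{t\in\mathcal I}\mathrm{var}^*\,C_B(t)\Big\}^{1/2}\le\Big(\frac{|\mathcal I|}{4B}\Big)^{1/2}\le r_B .
$$

The event $S$ depends only on $y$, so averaging (S.1) over $S$ gives the first inequality in (3.2). The second holds because its right side equals $1-(\alpha+c\delta_2+r_B)/\pi$ and $\pi\le1$.

(b) By the definition of $w$, $C_\infty(t)<1-\alpha$ for every $t$ of width less than $w$. Together with (2.2), these are finitely many strict inequalities. By the strong law of large numbers, $\mathrm P^*$-almost surely they all hold with $C_B$ in place of $C_\infty$ once $B$ is large. They then force $t_B=(w,j)$.

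(c) Every $N_t(y)$ contains $\hat M$, and hence contains $M_{\rm opt}$ on $S$. So each quantity in (3.1) is at least $\pi$. Finally, $\pi\ge L$ is equivalent to $\pi\delta_1\le\alpha+c\delta_2$. ∎

### S2. Proof of Corollary 1

By A3 with $l=p$, the procedure selects the full model from every data set, including the bootstrap samples. Hence $C_B(0,0)=1$ and $t_B=(0,0)$ for all $B\le\infty$. Since $\pi>0$, $M_{\rm opt}$ is the full model, and so $\pi=1$. By Theorem 1(c), every quantity in (3.1) equals $1$, which is at least $L$. ∎

If A3 is required only almost surely, the coverage argument is unchanged. The convergence argument is also unchanged when the bootstrap law is absolutely continuous with respect to the true law, as in nondegenerate Gaussian and logistic regression.

### S3. Proof of Proposition 1

Let $\bar\xi_B$ be the mean of $B$ independent copies of a bounded variable $\xi$. If $\mathrm P^*(\bar\xi_B\ge0)\to1$, then either $\mathrm E^*\xi>0$ or $\xi=0$ almost surely. Indeed, the probability tends to $0$ if the mean is negative, and to $1/2$ if the mean is zero and the variance is positive.

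Suppose that $\mathrm P^*(t_B=s)\to1$, where $s=(v,i)$. Let $I_t$ be the indicator of $\{\hat M\in N_t(y^*_{[1]})\}$. Apply the fact above to $\xi=I_s-(1-\alpha)$, and to $\xi=1-\alpha-I_t$ for each $t$ of width less than $v$. These variables never vanish, so

$$
C_\infty(s)>1-\alpha,\qquad C_\infty(t)<1-\alpha\ \text{ for all } t \text{ of width less than } v. \tag{S.2}
$$

Thus $v=w$.

Next, let $t=(v,i')$ with $i'\ne i$, and take $\xi=I_s-I_t$. Then either $C_\infty(s)>C_\infty(t)$, or $I_s=I_t$ almost surely. By nesting, $N_s\cap N_t=N_u$, where $u=(v-|i-i'|,\min(i,i'))$. The second case would therefore give $C_\infty(u)=C_\infty(s)$. This contradicts (S.2), because $u$ has width less than $v$. Hence $s=(w,j)$, and (2.2) holds. ∎

### S4. Proof of Theorem 2

Let $G_n$ be the event that $\hat M=M_{\rm opt}$ and $|\log Q(\hat\psi_{\rm opt})/\log\delta_1-1|<\epsilon$. By B1–B3, there is an $n_0$ such that $0<\delta_1<1$ and $\mathrm P(G_n^c)<\rho/2$ for all $n\ge n_0$.

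Fix such an $n$. For data in $G_n$, the strong law and B2 give $\widehat{\mathrm{LogP}}\to\log Q(\hat\psi_{\rm opt})$, $\mathrm P^*$-almost surely, as $B\to\infty$. Hence $\mathrm P^*(|\widehat{\mathrm{LogP}}/\mathrm{LogP}-1|>\epsilon)\to0$ on $G_n$. By bounded convergence, the integral of this probability over $G_n$ is below $\rho/2$ for all $B$ beyond some $B_n$. Adding $\mathrm P(G_n^c)$ completes the proof. ∎

## References

Ferrari, D. and Yang, Y. (2015). Confidence sets for model selection by F-testing. *Statist. Sinica* **25**, 1637–1658.

Hansen, P. R., Lunde, A. and Nason, J. M. (2011). The model confidence set. *Econometrica* **79**, 453–497.

Hosseini, R. (2010). Divergence of sample quantiles. *arXiv 1005.2781*.

Leeb, H., Pötscher, B. M. and Kivaranovic, D. (2019). Discussion on "Model confidence bounds for variable selection" by Yang Li, Yuetian Luo, Davide Ferrari, Xiaonan Hu, and Yichen Qin. *Biometrics* **75**, doi:10.1111/biom.13021. *arXiv 1812.07955*.

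Li, Y. and Jiang, J. (2024). Measures of uncertainty for shrinkage model selection. *Statist. Sinica* **34**, 505–521.

Li, Y., Luo, Y., Ferrari, D., Hu, X. and Qin, Y. (2019). Model confidence bounds for variable selection. *Biometrics* **75**, 392–403.

Liu, X., Li, Y. and Jiang, J. (2021). Simple measures of uncertainty for model selection. *TEST* **30**, doi:10.1007/s11749-020-00737-9.
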